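# NEWTON'S METHOD FOR DIAGONALLY DOMINANT GENERALIZED EQUATIONS: STEP COUNTS INDEPENDENT OF DIMENSION AND CONDITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Josephy's convergence theorems for generalized equations are local, and the region they cover shrinks as the problem becomes ill conditioned. We prove global bounds for $0\in f(x)+G(x)$ under three hypotheses: $G$ is a product of scalar maximal monotone maps, such as the normal cone to a box; $f'$ is weakly diagonally dominant by rows, with nonnegative diagonal; and $f''$ is bounded by $K$ times a quadratic form determined by $f'$.

If a solution lies within distance $R$ of the starting point in the maximum norm, then $O(KR+\log(1/\varepsilon))$ linearized problems give a point within $\varepsilon/K$ of one whose residual is at most $\varepsilon$ times the initial residual. The constants are absolute. In high dimension, no method based on evaluating $f$ and its derivatives can improve the order of the term $KR$. For solvable complementarity problems whose Jacobians are also nonsingular and nonpositive off the diagonal, undamped Newton steps in exponential variables square the relative error from every feasible start.

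Consequently, $O(K\log(3n/\varepsilon))$ linear systems yield an $\varepsilon$-equilibrium of an exchange economy with $n$ goods, gross substitutes, and curvature bound $K\ge1$. For CES consumers with bounded elasticities, all at least one, the expected number of real operations is almost linear in the size of the data and polylogarithmic in $1/\varepsilon$.

AMS Subject Classifications: 90C33, 65H10, 65Y20, 91B50

Key Words: Generalized Equations, Newton's Method, Diagonal Dominance, Gross Substitutes

## Significance and Explanation

Economic equilibria are often computed by solving a sequence of linear complementarity problems. The sequence tends to be short even when the model is large and the first guess is poor. The classical theory does not predict this, because its estimates involve the sensitivity of the solution to errors in the data, which can be enormous when markets are weakly linked.

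This paper shows that, for a class of problems containing standard models of exchange and consumer choice, the number of Newton steps can be bounded without reference to size or sensitivity. In an exchange economy, the bound depends on how readily consumers substitute between goods, how many orders of magnitude prices must move, and the accuracy required.

---

**1. Introduction.** Josephy [13] extended Newton's method to generalized equations by linearizing the smooth term and retaining the set-valued term. He proved a domain of attraction theorem and a Newton–Kantorovich theorem. Both require a distance to be at most of order $1/(db)$, where $b$ is a Lipschitz constant for $f'$ and $d$ is Robinson's modulus of strong regularity [20]. General global estimates involve the same constants. For example, the bound for damped Newton steps on equations is of order $bd^2$ times the initial residual [19].

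Yet Josephy needed only four to fourteen iterations from crude starting points, and the method became a standard tool for equilibrium models [15]. We ask for a class of generalized equations, broad enough to include classical economies, on which the number of linearized problems is provably small regardless of size and conditioning.

Our answer is to compare $f''$ with a quadratic form built from $f'$ itself. This leads to a domain of attraction theorem with no restriction on distance (Theorem 1) and a Kantorovich theorem without the factor $db$ (Theorem 2). The main result, Theorem 3, is the global bound from an arbitrary start. It permits off-diagonal derivatives of either sign, two-sided bounds, and singular Jacobians. Theorem 4 is a matching lower bound for its leading term, and Theorem 5 treats exchange economies. We require diagonal dominance and a separable set-valued term throughout. General activity analysis models, and the two test problems of [13], are not covered.

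The closest earlier work is of three kinds.

* Self-concordance [16] and its variants [3] control a higher derivative by a lower one. The box-constrained Newton methods of Cohen, Mądry, Tsipras and Vladu [9] and Allen-Zhu, Li, Oliveira and Wigderson [2] do this in the maximum norm. They use roughly $R\log(1/\varepsilon)$ quadratic programs and need a convex potential. Path following for monotone inclusions [23] needs no potential, but its step count depends on a barrier parameter.
* Newton iterates converge monotonically under order convexity [17, Section 13.3], [18]. Esparza, Kiefer and Luttenberger [10] and Etessami, Stewart and Yannakakis [11] obtain global rates for classes of monotone polynomial systems, with thresholds that depend on the size of the system.
* For gross substitutes, ellipsoid and ascending-price algorithms [8, 5] are polynomial in the input size and $\log(1/\varepsilon)$. The auction of Garg, Husić and Végh [12] is polynomial in $1/\varepsilon$. We know of no published bound of logarithmically many linear systems for these economies.

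Several tools are borrowed. The form $\Gamma$ below is a signed version of the carré du champ of a Markov generator [4]. Exponential substitutions, and the control of accumulated squared increments by a maximum norm, are familiar from backward stochastic equations with quadratic growth [14, 22]. The lower bound uses the technique of a chain revealed one link at a time, as in [7].

Sections 2 and 3 contain definitions and examples. The convergence theorems are in section 4, the lower bound in section 5, and the economic application in section 6. Quoted results are collected in the appendix.

**2. Dominant Generalized Equations.** The symbol $\|\cdot\|$ denotes the maximum norm, and $\mathbf 1$ is the vector of ones. Products, quotients, inequalities and elementary functions of vectors are taken componentwise.

**Definition 1.** Let $G(x)=G_1(x_1)\times\dots\times G_n(x_n)$, where each $G_i$ is maximal monotone on $\mathbb R$. Its domain $X$ is a product of intervals. Let $f$, with values in $\mathbb R^n$, be twice continuously differentiable on an open set containing the closure of $X$. We study

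$$0\in f(x)+G(x). \tag{1}$$

The *Newton step* at $x\in X$ produces a pair $(x^+,g^+)$ with

$$f(x)+f'(x)(x^+-x)+g^+=0,\qquad g^+\in G(x^+). \tag{2}$$

When $G$ is the normal cone map $N_C$ of a box $C$, this is Josephy's step. When $C=\mathbb R^n_+$, (2) is a linear complementarity problem.

**Definition 2.** A matrix $J$ is *dominant* if $J_{ii}\ge\sum_{j\ne i}|J_{ij}|$ for every $i$. Its *comparison matrix* $\bar J$ has the same diagonal and off-diagonal entries $-|J_{ij}|$. A dominant matrix is *regular* if $\bar J$ is nonsingular, and of *Z-type* if $J=\bar J$. We apply these terms to $f$ when they hold for $f'(x)$ at every $x\in X$.

For a dominant matrix, define the nonnegative *weights*

$$a_{ij}=|J_{ij}|\quad(j\ne 0,i),\qquad a_{i0}=J_{ii}-\sum_{j\ne0,i}|J_{ij}|.$$

Set $\epsilon_{ij}=-1$ if $j\ne0$ and $J_{ij}>0$, and $\epsilon_{ij}=1$ otherwise. Every vector $h\in\mathbb R^n$ is given an extra component $h_0=0$, and sums involving weights run over $j\in\{0,\dots,n\}\setminus\{i\}$. Thus

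$$(Jh)_i=\sum_j a_{ij}(h_i-\epsilon_{ij}h_j),\qquad (\bar Jh)_i=\sum_j a_{ij}(h_i-h_j).$$

Define

$$\Gamma(h)_i=\sum_j a_{ij}(h_i-\epsilon_{ij}h_j)^2,\qquad \bar\Gamma(h)_i=\sum_j a_{ij}(h_i-h_j)^2.$$

Expanding the squares gives

$$\Gamma(h)=2h\,(Jh)-\bar J(h^2),\qquad \bar\Gamma(h)=2h\,(\bar Jh)-\bar J(h^2). \tag{3}$$

**Lemma 1.** *Let $J$ be dominant and regular.*

(a) *For every $q$, the relation $0\in q+Jx+G(x)$ has exactly one solution.*

(b) *If $(\bar Jy)_i\le0$ whenever $y_i>0$, then $y\le0$.*

*Proof.* By Lemma A.1, some positive diagonal matrix $\Lambda$ satisfies $h^T\Lambda Jh\ge|h|^T\Lambda\bar J|h|>0$ for all $h\neq0$. Since $\Lambda G$ is maximal monotone, Lemma A.2 gives (a). For (b), let $S=\{i:y_i>0\}$. The sign pattern gives $\bar J_{SS}y_S\le0$. The inverse of $\bar J_{SS}$ is nonnegative, so $S$ is empty. ∎

**3. Relative Curvature.** The following condition replaces Lipschitz continuity of $f'$.

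**Definition 3.** Let $K>0$. The map $f$ has *curvature at most $K$* if it is dominant and

$$|f''(x)[h,h]|\le K\,\Gamma_x(h)\qquad(x\in X,\ h\in\mathbb R^n),$$

where $\Gamma_x$ is formed from $f'(x)$.

Polarizing in each component, we obtain

$$|f''(x)[h,k]|\le K\sqrt{\Gamma_x(h)\Gamma_x(k)}. \tag{4}$$

The bound $K$ is preserved under sums of Z-type maps. It is also preserved when a separable term $(\phi_i(x_i))_i$ with $|\phi_i''|\le K\phi_i'$ is added to any map. If $X$ is compact and all weights are positive on $X$, some finite $K$ exists. Replacing $f$ and $G$ by $Kf(\cdot/K)$ and $KG(\cdot/K)$ reduces any $K$ to $1$, and we use this normalization in section 4.

The condition places no bound on $db$. For $\mu>0$, the map

$$f(x)=\big(e^{x_1-x_2}-1+\mu x_1,\ e^{x_2-x_1}-1+\mu x_2\big)$$

has curvature at most $1$. Yet $\|f'(0)^{-1}f''(0)[h,h]\|=4/\mu$ for $h=(1,-1)$, so even the affine invariant Kantorovich constant is unbounded as $\mu\to0$.

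In the next two examples, fix a row $i$ and a direction $h$, and put $\xi_j=h_i-h_j$. We write $E_\pi$ and $\operatorname{Var}_\pi$ for mean and variance under a probability vector $\pi$.

**Example 1** (CES exchange). A consumer has nonzero endowment $\omega\ge0$, nonzero taste vector $\alpha\ge0$, and constant elasticity of substitution $\sigma\ge1$. At prices $p=e^{-x}$ the demand for good $i$ is

$$D_i=\frac{\alpha_i p_i^{-\sigma}\sum_j\omega_jp_j}{\sum_j\alpha_jp_j^{1-\sigma}}.$$

Let $\lambda$ and $\pi$ be the probability vectors proportional to $\omega p$ and $\alpha p^{1-\sigma}$. Differentiation in $x$ gives

$$D_i'h=D_iA,\qquad A=E_\lambda\xi+(\sigma-1)E_\pi\xi, \tag{5}$$

$$D_i''[h,h]=D_i\big(A^2+\operatorname{Var}_\lambda\xi-(\sigma-1)^2\operatorname{Var}_\pi\xi\big).$$

The map is of Z-type, with $\Gamma(h)_i=D_i(E_\lambda\xi^2+(\sigma-1)E_\pi\xi^2)$. By Cauchy–Schwarz,

$$A^2\le\sigma\big((E_\lambda\xi)^2+(\sigma-1)(E_\pi\xi)^2\big).$$

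Hence $|D_i''[h,h]|\le\sigma\Gamma(h)_i$. The aggregate demand of any number of consumers with elasticities in $[1,\sigma]$ therefore has curvature at most $\sigma$, whatever their endowments and tastes.

The bound survives if one price is fixed and its row is dropped, since that good then plays the role of the index $0$. Price floors and ceilings on the other goods give a problem (1) with $G=N_C$ for a box $C$.

**Example 2** (logit demand and matrix scaling). Let $\pi_i=\alpha_ie^{x_i}/\sum_{j=0}^n\alpha_je^{x_j}$, with $\alpha\ge0$ nonzero. Then

$$\pi_i'h=\pi_iE_\pi\xi,\qquad \pi_i''[h,h]=\pi_i\big((E_\pi\xi)^2-\operatorname{Var}_\pi\xi\big),\qquad\Gamma(h)_i=\pi_iE_\pi\xi^2.$$

Every nonnegative combination of such maps has curvature at most $1$. Equating a combination to a given vector is the problem of inverting mixed logit market shares. It is also the problem of scaling a nonnegative matrix to prescribed margins.

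**Example 3** (interactions of both signs). Let $f(x)=x-W\log(\mathbf 1+e^x)-q$, where $W$ has zero diagonal and absolute row sums at most $1$. With $t_j=1/(1+e^{-x_j})$, we have $a_{ij}=|W_{ij}|t_j$ and $a_{i0}\ge\sum_{j\ge1}|W_{ij}|(1-t_j)$. The inequality

$$t(1-t)h_j^2\le(1-t)h_i^2+t(h_i\pm h_j)^2$$

shows that the curvature is at most $1$.

We need two consequences of Definition 3. The first controls the variation of the weights.

**Lemma 2.** *Let $f$ have curvature at most $1$, and let $x,x+s\in X$. For $0\le t\le1$, form $a_{ij}(t)$ and $\Gamma_t$ from $J_t=f'(x+ts)$. The weights are differentiable in $t$, and for all real numbers $c_j$,*

$$\Big|\sum_j\dot a_{ij}c_j\Big|^2\le\Gamma_t(s)_i\sum_ja_{ij}c_j^2. \tag{6}$$

*Moreover, $\frac{d}{dt}\Gamma_t(s)_i=\sum_j\dot a_{ij}(s_i-\epsilon_{ij}s_j)^2$.*

*Proof.* Apply (4) to $s$ and the $j$-th unit vector, for $j\ne i$. It shows that $\dot J_{ij}=0$ wherever $J_{ij}=0$. Hence $a_{ij}$ is differentiable and $\dot J_{ij}=-\epsilon_{ij}\dot a_{ij}$. It follows that

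$$f_i''(x+ts)[s,k]=\sum_j\dot a_{ij}(k_i-\epsilon_{ij}k_j).$$

Choosing $k_i=c_0$ and $k_j=\epsilon_{ij}(c_0-c_j)$ for $j\ne i$ turns (4) into (6). The last assertion follows by differentiating (3). ∎

**Lemma 3.** *Let $f$ be of Z-type with curvature at most $1$. For $x,y\in X$, put $w=e^{y-x}$ and $z=e^{x-y}$. Then*

$$w f(y)\ge wf(x)+f'(x)(w-\mathbf 1), \tag{7}$$

$$z f(y)\le zf(x)-f'(x)(z-\mathbf 1). \tag{8}$$

*Proof.* Let $u(t)=\mathbf 1+t(w-\mathbf 1)$. The curve $x(t)=x+\log u(t)$ stays in $X$, and its velocity $k$ satisfies $\dot u=uk$ and $\dot k=-k^2$. With derivatives evaluated at $x(t)$, (3) gives

$$\frac{d^2}{dt^2}\big(uf(x(t))\big)=u\big(2k\,(f'k)-f'(k^2)+f''[k,k]\big)=u\big(\Gamma(k)+f''[k,k]\big)\ge0.$$

The tangent inequality at $t=0$ is (7). Applying (7) to $-f(-\,\cdot)$ gives (8). ∎

**4. Newton's Method for Dominant Generalized Equations.** Bounded curvature alone does not make (2) globally convergent, as the scalar equation $\tanh x=0$ shows. We give two remedies.

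Theorem 1 changes variables. For Z-type complementarity problems, (7) keeps the iterates feasible and (8) supplies a vector that bounds the next iterate from above.

Theorems 2 and 3 treat the general problem (1), where neither the residual nor the step has a sign. We measure the residual by applying the inverse comparison matrix to its absolute value. Theorem 2 shows that (2) reduces this measure quadratically, with an absolute constant. Theorem 3 keeps the measure small while a regularizing term is removed at a fixed geometric rate.

**Theorem 1** (domain of attraction). *Let $I\subseteq\{1,\dots,n\}$, $C=\{x:x_i\ge0\text{ for }i\in I\}$, and $G=N_C$. Let $f$ be regular, of Z-type, and of curvature at most $K$. Suppose (1) has a solution $x^*$, and let $x^{(0)}\in C$ satisfy $f(x^{(0)})\ge0$. Define*

$$F(u)=u\,f(K^{-1}\log u),\qquad U=\{u:u_i\ge1\text{ for }i\in I\}.$$

*Then the Newton iterates $u^{(k)}$ for $0\in F(u)+N_U(u)$, started at $e^{Kx^{(0)}}$, are uniquely defined and decrease to $u^*=e^{Kx^*}$. The relative errors $\rho_k=\|\mathbf 1-u^*/u^{(k)}\|$ satisfy*

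$$\rho_{k+1}\le\rho_k^2,\qquad\rho_0=1-e^{-KR},\qquad R=\|x^{(0)}-x^*\|. \tag{9}$$

*In particular, for $0<\varepsilon<1$, we have $\rho_k\le\varepsilon$ once $k\ge KR/\log 2+\log_2\log(1/\varepsilon)$.*

*Proof.* Take $K=1$. Consider an iterate $u=e^x$ with $x\in C$ and $f(x)\ge0$. Put

$$J=f'(x),\qquad M=J+\operatorname{diag}f(x),\qquad \ell(w)=wf(x)+J(w-\mathbf 1)=Mw-J\mathbf 1,$$

and $W=\{w:w_i\ge e^{-x_i}\text{ for }i\in I\}$. The linearization of $F$ at $u$ takes the value $u\,\ell(w)$ at $uw$. Thus the next iterate is $uw^+$, where $0\in\ell(w^+)+N_W(w^+)$. The matrix $M$ is regular and of Z-type, so $w^+$ exists and is unique.

Call $w\in W$ *upper* if $\ell(w)\ge0$. Call it *lower* if $\ell_i(w)\le0$ for every coordinate that is not at its bound. By Lemma 1(b), every lower vector is at most every upper vector.

The vector $w^+$ is both upper and lower, and $\mathbf 1$ is upper. By (7), $w^*=e^{x^*-x}$ is lower. Therefore

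$$0<w^*\le w^+\le\mathbf 1.$$

By (7) again, $f(x+\log w^+)\ge0$, so the argument can be repeated at the next iterate.

For the rate, let $z=\mathbf 1/w^*$ and $Z=\max_i z_i$. Since $f(x^*)\ge0$, (8) gives $J(z-\mathbf 1)\le zf(x)$. Define

$$\bar w=\frac{2Z\mathbf 1-z}{2Z-1}=\mathbf 1-\frac{z-\mathbf 1}{2Z-1}.$$

The function $t(2Z-t)$ increases on $[1,Z]$, so

$$\mathbf 1\le z\bar w\le\frac{Z^2}{2Z-1}\,\mathbf 1.$$

The left inequality says $\bar w\ge w^*$, and hence $\bar w\in W$. Also,

$$\ell(\bar w)\ge\Big(\bar w-\frac{z}{2Z-1}\Big)f(x)=\frac{2(Z\mathbf 1-z)}{2Z-1}\,f(x)\ge0.$$

Thus $\bar w$ is upper and $w^+\le\bar w$. The next value of $Z$ is therefore at most $Z^2/(2Z-1)$. The relative error is $1-1/Z$, and

$$1-\frac{2Z-1}{Z^2}=\Big(1-\frac1Z\Big)^2.$$

This proves (9). The step count follows from $\rho_k\le\exp(-2^ke^{-KR})$. ∎

For the scalar equation $e^x-1=0$, equality holds in (9) at every step.

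For a regular map $f$ and a pair with $g\in G(x)$, define

$$\eta(x,g)=\big\|\bar J^{-1}|f(x)+g|\big\|,\qquad J=f'(x).$$

This number is computed from one linear system. It bounds the length of the Newton step, and it replaces that length in the Kantorovich condition.

**Theorem 2** (Newton–Kantorovich). *Let $G$ be as in Definition 1, and let $f$ be regular with curvature at most $K$. If $\eta=\eta(x,g)$ satisfies $K\eta\le1/10$, then the Newton step obeys*

$$\|x^+-x\|\le\eta,\qquad\eta(x^+,g^+)\le5K\eta^2. \tag{10}$$

*The Newton iterates from $x^{(0)}=x$ converge to a solution $x^*$ of (1), and*

$$\|x^{(k)}-x^*\|\le\frac{2}{5K}(5K\eta)^{2^k}. \tag{11}$$

*Proof.* Take $K=1$. The step is uniquely defined by Lemma 1(a). Use the notation of Lemma 2, with

$$s=x^+-x,\qquad r=f(x)+g,\qquad v=\bar J_0^{-1}|r|,$$

$$V=4\eta v-v^2-s^2,\qquad E(t)=\Gamma_t(s)+\bar\Gamma_t(v).$$

Then $0\le v\le\eta\mathbf 1$ and $V\le3\eta^2\mathbf 1$. We will bound the new residual by a multiple of $\bar J_1V$.

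*The step.* By (2), $J_0s=-r-(g^+-g)$, and monotonicity gives $s(g^+-g)\ge0$. Hence

$$s\,(J_0s)\le|s||r|.$$

Where $s_i\ne0$, this implies $(\bar J_0|s|)_i\le\operatorname{sign}(s_i)(J_0s)_i\le|r_i|$. Lemma 1(b), applied to $|s|-v$, yields $|s|\le v$. This is the first part of (10).

*The estimate at $x$.* By (3),

$$\begin{aligned}\bar J_0V&=4\eta|r|+\bar\Gamma_0(v)-2v|r|+\Gamma_0(s)-2s\,(J_0s)\\&\ge E(0)+4(\eta\mathbf 1-v)|r|\ \ge\ E(0).\end{aligned} \tag{12}$$

*Variation along the step.* We have $|s_i-\epsilon_{ij}s_j|\le2\eta$ and $|v_i-v_j|\le\eta$. Apply (6) first with $c_j=(s_i-\epsilon_{ij}s_j)^2$ and then with $c_j=(v_i-v_j)^2$. This gives

$$\dot E\le2\eta\,\Gamma_t(s)+\eta\sqrt{\Gamma_t(s)\bar\Gamma_t(v)}\le\tfrac52\eta E\le\tfrac14E.$$

Consequently

$$E(t)\le e^{1/4}E(0)\le1.3\,E(0)\qquad(0\le t\le1). \tag{13}$$

For either value of $\epsilon_{ij}$,

$$|V_i-V_j|\le4\eta|v_i-v_j|+2\eta|s_i-\epsilon_{ij}s_j|.$$

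By Cauchy–Schwarz, $\bar\Gamma_t(V)\le20\eta^2E(t)$. Now (6) with $c_j=V_i-V_j$, followed by (13), gives

$$\Big|\frac{d}{dt}\bar J_tV\Big|\le\sqrt{20}\,\eta E(t)\le0.6\,E(0).$$

Together with (12), this proves $\bar J_1V\ge0.4\,E(0)$.

*The new residual.* By (2), Taylor's formula and (13),

$$|f(x^+)+g^+|\le\int_0^1(1-t)\Gamma_t(s)\,dt\le0.65\,E(0)\le\tfrac{13}{8}\bar J_1V.$$

Since $\bar J_1^{-1}\ge0$, we conclude that $\eta(x^+,g^+)\le\frac{13}{8}\cdot3\eta^2\le5\eta^2$.

*Convergence.* By induction, the successive values $\eta_k$ satisfy $5\eta_k\le(5\eta)^{2^k}$ and $\eta_{k+1}\le\eta_k/2$. The iterates therefore converge to a point $x^*$ with $\|x^{(k)}-x^*\|\le2\eta_k$, which is (11). By (2), $g^{(k)}\to-f(x^*)$. The graph of $G$ is closed, so $x^*$ solves (1). ∎

**Theorem 3** (arbitrary starting point). *Let $G$ be as in Definition 1, and let $f$ have curvature at most $K$. Regularity is not assumed. Choose $g^{(0)}\in G(x^{(0)})$ and suppose $\beta=\|f(x^{(0)})+g^{(0)}\|>0$. Define*

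$$\delta_k=10\beta\Big(\frac{21}{22}\Big)^k,\qquad f^{(k)}(x)=f(x)+\delta_k\sinh\big(K(x-x^{(0)})\big).$$

*Let $x^{(k+1)}$ result from one Newton step for $0\in f^{(k)}(x)+G(x)$ at $x^{(k)}$.*

*Suppose (1) has a solution within distance $R$ of $x^{(0)}$, and let $0<\varepsilon\le1/2$. Take*

$$k\ge44KR+22\log(5/\varepsilon)$$

*such steps, followed by $\lceil\log_2\log_2(1/\varepsilon)\rceil$ Newton steps with $f^{(k)}$ held fixed. All steps are uniquely defined. The final point is within $\varepsilon/K$ of a point $\tilde x$ for which $f(\tilde x)+G(\tilde x)$ contains a vector of norm at most $\varepsilon\beta$.*

*Proof.* Take $K=1$ and write $\theta=21/22$. Each $f^{(k)}$ has curvature at most $1$. Its comparison matrices have row sums at least $\delta_k$, so it is regular.

We claim that $\eta(x^{(k)},g^{(k)})$, computed for $f^{(k)}$, is at most $1/10$. For $k=0$ it is at most $\beta/\delta_0=1/10$.

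Assume the claim for $k$. At the pair $(x^{(k+1)},g^{(k+1)})$, let $B,r$ be the comparison matrix and residual for $f^{(k)}$, and let $B',r'$ be those for $f^{(k+1)}$. By (10), $v=B^{-1}|r|$ satisfies $0\le v\le\mathbf 1/20$. With $c=\delta_k\cosh(x^{(k+1)}-x^{(0)})$, we have

$$B'=B-(1-\theta)\operatorname{diag}c,\qquad B'\mathbf 1\ge\theta c,\qquad|r'|\le|r|+(1-\theta)c.$$

Therefore

$$B'\big(v+\tfrac1{20}\mathbf 1\big)\ge|r|+\frac{2\theta-1}{20}\,c=|r|+(1-\theta)c\ge|r'|.$$

Thus $(B')^{-1}|r'|\le\mathbf 1/10$, and the claim follows.

By Theorem 2, the iteration with $f^{(k)}$ held fixed converges to a solution $\tilde x$ of $0\in f^{(k)}(x)+G(x)$. Its error after $m$ steps is at most $\frac25\,2^{-2^m}$, which is less than $\varepsilon$ for the stated $m$.

It remains to bound the residual of $\tilde x$ in (1). Let $x^*$ solve (1) with $\|x^*-x^{(0)}\|\le R$, and put $y=\tilde x-x^*$. For suitable $\tilde g\in G(\tilde x)$ and $g^*\in G(x^*)$,

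$$\big(f(\tilde x)-f(x^*)\big)+(\tilde g-g^*)+\delta_k\sinh(\tilde x-x^{(0)})=0.$$

Suppose $y_i=\|y\|>R$, and consider row $i$. The first term is nonnegative by dominance, integrated along the segment. The second is nonnegative by monotonicity, and the third is positive. This is impossible, and the case $-y_i=\|y\|>R$ is symmetric.

Hence $\|\tilde x-x^{(0)}\|\le2R$, and

$$\|f(\tilde x)+\tilde g\|\le\delta_k\sinh(2R)\le5\beta e^{2R-k/22}\le\varepsilon\beta.\qquad∎$$

If $(f+G)^{-1}$ is single-valued and Lipschitz with constant $d$, the final point is within $\varepsilon(K^{-1}+d\beta)$ of the solution. So even when distance to the solution is prescribed, $d$ enters the step count only through its logarithm.

**5. A Lower Bound.** The term $KR$ in Theorems 1 and 3 is a property of the problem class. We show this already for equations.

**Theorem 4.** *There is an absolute constant $K_0$ with the following property. For each integer $N\ge1$ there is a finite family of infinitely differentiable maps on $\mathbb R^n$, with $n=O(N\log(N+1))$, such that:*

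(a) *Each map is regular, of Z-type, and of curvature at most $K_0$. It satisfies $0\le f(0)\le(3N+3)\mathbf 1$ and has a zero of norm at most $8N$.*

(b) *Suppose a deterministic or randomized method evaluates $f$ and all its derivatives at $N$ adaptively chosen points and then returns a point $y$. For some map in the family, with probability at least $1/2$, no $x$ satisfies both $\|x-y\|\le1$ and $\|f(x)\|\le1/10$.*

On this family, Theorems 1 and 3 reach the accuracy in (b) in $O(N)$ steps from the origin.

*Proof.* Divide the variables into blocks $0,\dots,N$, each consisting of $m$ pairs. In block $l$, form a set $S_l$ by choosing one member of each pair, uniformly and independently.

Let $\phi(t)=1/(1+e^{-t})$. Fix a smooth function $\psi$ with bounded second derivative such that

$$\psi=0\ \text{ on }(-\infty,1/10],\qquad0\le\psi'\le9/10,\qquad\psi(1)=3/4.$$

In block $0$, put $f_i=x_i$ for $i\in S_0$ and $f_i=x_i+3N+3$ otherwise. For $i$ in block $l\ge1$, let $P_i$ and $Q_i$ be the averages of $\phi(x_i-x_j)$ over $j\in S_{l-1}$ and over the rest of block $l-1$, respectively. Put

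$$f_i=P_i+Q_i-\tfrac12-\chi_i\,\psi(Q_i-P_i),$$

where $\chi_i=1$ for $i\in S_l$ and $\chi_i=0$ otherwise.

*Proof of (a).* The partial derivatives of $f_i$ in $P_i$ and $Q_i$ lie in $[0.1,1.9]$. Thus the Jacobian is of Z-type and triangular with positive diagonal, and

$$a_{ij}\ge\frac{\phi'(x_i-x_j)}{10m}$$

for $j$ in the preceding block. Since $|\phi''|\le\phi'$, the terms of $f_i''[h,h]$ containing $\phi''$ have absolute sum at most $\Gamma(h)_i$. Since $\phi'\le1/4$, Cauchy–Schwarz gives $((Q_i-P_i)'h)^2\le5\Gamma(h)_i$. We may therefore take $K_0=1+5\sup|\psi''|$.

Outside block $0$ we have $f_i(0)=1/2$, and $f_i$ increases from $-1/2$ to $3/2$ as $x_i$ traverses $\mathbb R$. A zero is therefore found block by block. At this zero, $x_i$ is less than the largest coordinate of the preceding block, since otherwise $f_i\ge1/2$. Since $P_i+Q_i\ge1/2$, it is also at least the smallest such coordinate minus $\log3$. The zero thus has norm at most $3N+3+N\log3\le8N$.

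*An approximate zero reveals $S_N$.* Suppose $\|f(x)\|\le1/10$. Let $\mu_l$ be the least coordinate in $S_l$, and $\lambda_l$ the greatest remaining coordinate of block $l$. Then $\mu_0-\lambda_0\ge3N+2.8$. Consider $i$ in block $l\ge1$.

If $i\notin S_l$, then $\phi(x_i-\lambda_{l-1})\le Q_i\le0.6$. Hence $x_i\le\lambda_{l-1}+\log(3/2)$.

If $i\in S_l$, comparison with the values $(P_i,Q_i)=(0,1)$ gives $-0.1\le f_i\le-0.25+1.9P_i$. Hence $3/38\le P_i\le e^{x_i-\mu_{l-1}}$, and $x_i\ge\mu_{l-1}-\log(38/3)$.

The gap $\mu_l-\lambda_l$ thus loses at most $\log19<3$ per block, and $\mu_N-\lambda_N>2$. For any point within distance $1$ of $x$, the $m$ largest coordinates of block $N$ are exactly those in $S_N$.

*Proof of (b).* Fix the method's random choices. Let $f^{[q]}$ be obtained by deleting the $\psi$ terms in all blocks beyond $q$. It depends only on $S_0,\dots,S_q$. Consider a simulated run in which query $q$, for $q=0,\dots,N-1$, is answered using $f^{[q]}$. In this run, query $q$ is independent of $S_q,\dots,S_N$.

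Fix $l$ with $q\le l<N$ and a row $i$ in block $l+1$. Conditional on query $q$, the difference $Q_i-P_i$ there is an average of $m$ independent variables with mean zero and absolute value at most $1$. By Lemma A.3, it is at least $1/10$ with probability at most $e^{-m/200}$.

Hence, except with probability $2mN^2e^{-m/200}$, the maps $f$ and $f^{[q]}$ agree near query $q$ for every $q$. In that event the real and simulated runs coincide. The simulated output is independent of $S_N$, so it identifies $S_N$ with probability at most $2^{-m}$. The probability of success is therefore at most

$$2mN^2e^{-m/200}+2^{-m}.$$

This is at most $1/2$ for a suitable $m=O(\log(N+1))$. Averaging over the method's random choices and over the family gives (b). ∎

**6. Computation of Exchange Equilibria.** Consider $n$ goods, each in unit supply. Aggregate demand $D(p)\ge0$ is twice continuously differentiable for $p>0$, is homogeneous of degree zero, and satisfies Walras' law $\langle p,D(p)\rangle=\sum_ip_i$. The economy has (weak) *gross substitutes* if $\partial D_i/\partial p_j\ge0$ for $j\ne i$. The map $x\mapsto D(e^{-x})$ is then of Z-type, and we call its curvature on $\mathbb R^n$ the curvature of the economy.

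A vector $p>0$ is an *$\varepsilon$-equilibrium* if $D(p)\le(1+\varepsilon)\mathbf 1$. By Walras' law, unsold goods then make up at most a fraction $\varepsilon$ of total value.

We perturb the economy slightly to bound prices, much as an auxiliary trader does in [8, 12]. With $\delta=\varepsilon/2$ and $p=e^{-x}$, set

$$f(x)=D(p)-(1+\delta)\mathbf 1+\delta/p.$$

Starting from $p^{(0)}=\frac{\delta}{1+\delta}\mathbf 1$, iterate

$$\big(f'(x)+K\operatorname{diag}f(x)\big)w=\delta/p,\qquad p^+=p\,w^{-1/K}. \tag{14}$$

Homogeneity gives $f'(x)\mathbf 1=\delta/p$, so this is the iteration of Theorem 1 with $I$ empty.

**Theorem 5.** *Let $0<\varepsilon\le1$ and $\nu=3n/\varepsilon$.*

(a) *If the economy has gross substitutes and curvature at most $K$, where $K\ge1$, then (14) yields an $\varepsilon$-equilibrium after $\lceil K\log_2\nu+\log_2\log\nu\rceil$ steps.*

(b) *Suppose the consumers are those of Example 1, with elasticities in $[1,\sigma]$ and with $L$ nonzero endowment and taste coefficients in total. A randomized algorithm finds an $\varepsilon$-equilibrium with an expected number*

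$$\sigma L^{1+o(1)}\log^{O(1)}(3\sigma L/\varepsilon)$$

*of real arithmetic operations and evaluations of powers.*

Neither bound in the CES case depends on the magnitudes of the endowment and taste coefficients.

*Proof.* (a) The map $f$ is regular, of Z-type, and of curvature at most $K$. At $p^{(0)}$ it equals $D(p^{(0)})\ge0$. Walras' law gives

$$\langle p,f\rangle=\delta\Big(n-\sum_ip_i\Big). \tag{15}$$

Thus the set of $p\ge p^{(0)}$ at which $f\ge0$ is nonempty and compact. Let $p^*$ maximize $\sum_ip_i$ on it. If some $f_i$ were positive there, we could raise $p_i$ slightly without decreasing any other component of $f$. So $f=0$ at $p^*$, and $\sum_ip_i^*=n$.

Theorem 1 now applies with $R\le\log\nu$. After the stated number of steps, the relative error $\rho$ is at most $1/\nu$. At that iterate, $f\ge0$, $p\ge p^{(0)}$, and $p\ge(1-\rho)^{1/K}p^*\ge(1-\rho)p^*$. By (15), $p_if_i\le\delta n\rho$. Hence

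$$f_i\le(1+\delta)n\rho\le\varepsilon/2,\qquad D_i\le1+\delta+f_i\le1+\varepsilon.$$

(b) Take $K=\sigma$, as Example 1 permits, and write the system in (14) as $Mw=c$. We first show that it may be solved inexactly.

Put $\tau=1/(14\nu)$, and suppose $|M\tilde w-c|\le\frac\tau3c$. Then $w'=\tilde w/(1-\tau/3)$ satisfies $c\le Mw'\le(1+\tau)c$. In the terminology of Theorem 1, $w'$ is upper and $w^+\le w'\le(1+\tau)w^+$. Use $\hat w=\min(w',\mathbf 1)$ in the price update. The minimum of two upper vectors is upper, because $M$ is of Z-type. Hence prices do not decrease, and (7) preserves $f\ge0$.

The proof of Theorem 1 shows that the new relative error satisfies

$$1-\hat\rho\ge\frac{1-\rho^2}{1+\tau}.$$

While $\rho\ge1/2$, the quantity $1-\rho$ grows by a factor of at least $1.4$. Afterwards $\hat\rho\le\rho/2+\tau$. Thus $O(\sigma\log\nu)$ inexact steps give $\rho\le1/\nu$, and the last part of (a) applies.

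It remains to find $\tilde w$. Index consumers by $a$, with demands $D_{ai}$ and elasticities $\sigma_a$. In the notation of Example 1, let $\zeta_a=(\lambda_a+(\sigma_a-1)\pi_a)/\sigma_a$, which is a probability vector. By (5), $Mw=c$ is equivalent to

$$w_i-\sum_a\frac{\sigma_aD_{ai}}{\Delta_i}\,y_a=\frac{c_i}{\Delta_i},\qquad y_a-\langle\zeta_a,w\rangle=0, \tag{16}$$

where $\Delta_i=\sum_a\sigma_aD_{ai}+c_i+\sigma f_i$. The matrix of (16) is $\mathrm{Id}-A$, where $A\ge0$ has $O(L)$ rows and $O(L)$ nonzero entries.

Every iterate satisfies $p\ge p^{(0)}$ and $\sum_ip_i\le n$. Hence $0\le f_i\le D_i\le\nu$ and $c_i\ge\varepsilon/(2n)$, so

$$c_i/\Delta_i\ge\gamma:=\frac{1}{2\sigma\nu^2}.$$

The rows of $A$ belonging to goods have sums at most $1-\gamma$. Those belonging to consumers have sum $1$ and involve only goods. Therefore $\|A^2\|\le1-\gamma$ and $\|(\mathrm{Id}-A)^{-1}\|\le2/\gamma$. The $1$-norm of this inverse is $O(L/\gamma)$.

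A residual of norm at most $\gamma\tau/6$ in (16) gives

$$|(M\tilde w-c)_i|\le2\Delta_i\gamma\tau/6\le\tau c_i/3.$$

By Lemma A.4, such a residual is obtained with probability at least $1/2$ in $L^{1+o(1)}\log^{O(1)}(3\sigma L/\varepsilon)$ operations. Forming (16) and checking the residual take $O(L)$ operations, so failed attempts can be detected and repeated. Multiplying by the number of steps proves (b). ∎

## APPENDIX A. QUOTED RESULTS

**Lemma A.1** [6, Chapter 6]. Let $B$ have nonpositive off-diagonal entries and nonnegative row sums. Suppose $B$ is nonsingular, which holds if all row sums are positive. Then every principal submatrix of $B$ has a nonnegative inverse, and $\Lambda B$ has positive definite symmetric part for some positive diagonal $\Lambda$. These properties persist when a nonnegative diagonal matrix is added to $B$.

**Lemma A.2** [21, Chapter 12]. A maximal monotone map $T$ on $\mathbb R^n$ has closed graph. If $A$ has positive definite symmetric part, then $0\in q+Ax+T(x)$ has exactly one solution for every $q$.

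**Lemma A.3** (Hoeffding's inequality). The average of $m$ independent random variables with mean zero and values in $[-1,1]$ is at least $t>0$ with probability at most $e^{-mt^2/2}$.

**Lemma A.4** ([1, Theorem 2], with Markov's inequality). Let $A\ge0$ have $O(L)$ rows, $O(L)$ nonzero entries, and spectral radius less than $1$. Let $\kappa$ bound the $1$-norm and the maximum norm of $(\mathrm{Id}-A)^{-1}$. Given $b$ and $0<t\le1/2$, a randomized algorithm using $L^{1+o(1)}\log^{O(1)}(\kappa/t)$ operations returns, with probability at least $1/2$, a vector $y$ with $\|b-(\mathrm{Id}-A)y\|_2\le t\|b\|_2$.
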